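\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\Rn}{\mathfrak R_n}
\newcommand{\Rup}{\overline{\mathfrak R}_n}
\newcommand{\Rlow}{\underline{\mathfrak R}_n}
\newcommand{\veff}{v_{\rm eff}}

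\title{\bf Efficient Average Treatment Effect Estimation\\ With Weak Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the average treatment effect (ATE) when $p$ covariates follow a factor model, and the responses and the propensity are unknown compositional functions of the factors and a few idiosyncratic coordinates. Fan, Jana, Kulkarni and Yin proved that efficient estimation from $n$ observations is possible if the factors are pervasive and $(n/\log n)^{1/2+c}<p<n^{100}$. We remove pervasiveness and find the limits of the problem. Let $\lambda$ be the strength of the weakest factor, let $\sigma^2=p/(n\lambda^2)$, and let $\beta$ be the least smoothness in the composition. When $\lambda$ exceeds $1+\sqrt{p/n}$ by a power of $n$, the minimax rate is
\[
n^{-1/2}+\lambda^{-1}+\sigma^{2\beta}+\sigma\sqrt{\log p/n}+\log p/n,
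\]
up to a logarithmic factor in the third term only. Our estimator attains the semiparametric efficiency bound whenever the last four terms are $o(n^{-1/2})$. For pervasive factors, efficient estimation is possible if and only if $p\gg\sqrt n$ and $\log p\ll\sqrt n$. For $p\le n^{2-1/(2\beta)}$, it is possible if and only if $\lambda\gg\sqrt n$. The factors may have unequal strengths, their number may be unknown, and neither independence nor a density is assumed for the latent variables.
\end{abstract}

\section{Introduction}

Observational studies often record far more covariates than units, and much of the confounding is carried by a few latent traits that the covariates share. Write $x\in\R^p$ for the covariates, $T\in\{0,1\}$ for the treatment, and $y=y(T)$ for the outcome. The target is the ATE $\mu=\E[y(1)-y(0)]$. Shared traits are described by the factor model
\begin{equation}\label{eq:factor}
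x=Bf+u,\qquad B\in\R^{p\times r},
\end{equation}
in which only $x$ is observed. In the factor-augmented sparse throughput (FAST) model of Fan and Gu \cite{FG}, a regression function depends on $f$ and on a small unknown set of coordinates $u_J$.

Fan, Jana, Kulkarni and Yin \cite{FJKY} model both responses and the propensity in this way. Their estimator, FIDDLE, combines neural network fits through augmented inverse propensity weighting (AIPW). Their main theorem \cite[Theorem 3]{FJKY} shows that it is asymptotically normal and efficient under three kinds of conditions. The dimension-adjusted smoothness exceeds $1/2$. The dimension satisfies $(n/\log n)^{1/2+c}<p<n^{100}$. The factors are pervasive, meaning that all eigenvalues of $B^\top B$ have order $p$.

The last condition fails as soon as one confounder affects only a vanishing fraction of the covariates. Suppose we know only that $B^\top B\succeq\lambda I$. Estimated factors then have two errors. The first, of variance $1/\lambda$, is present even if $B$ is known. The second comes from estimating $B$ and has variance of order
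\[
\sigma^2=\frac{p}{n\lambda^2}.
\]
Both errors pass through unknown nonlinear functions, so the product-rate argument for AIPW asks for $1/\lambda+\sigma^2\ll n^{-1/2}$. This leads to our question.

\medskip
\emph{How weak can the factors be, and how small or large can $p$ be, if the ATE is to be estimated efficiently in the FAST model?}
\medskip

We show that the two errors behave differently. The bias $1/\lambda$ cannot be reduced, however smooth the functions are. The bias $\sigma^2$ can be reduced to $\sigma^{2\beta}+\sigma\sqrt{\log p/n}$, where $\beta\ge1$ is the least smoothness in the composition. Efficient estimation is therefore possible when
\begin{equation}\label{eq:region}
\lambda\gg\sqrt n,\qquad \log p\ll\sqrt n,\qquad
\lambda\gg\sqrt{\frac pn}\,\Big(n^{1/(4\beta)}+\sqrt{\log p}\Big).
\end{equation}
The same conditions are necessary once $n^{1/(4\beta)}$ is divided by $\sqrt{\log n}$.

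\subsection{Our contributions}

\subsubsection*{Methodological contribution}
The estimator has three steps.
\begin{itemize}
\item \textbf{Replicated factor scores.} Disjoint blocks of the sample give several projections of $x$. We normalize them to estimate the same score, so that each unit has several measurements with nearly independent errors.
\item \textbf{Corrected function fitting.} Each candidate function is evaluated through a Taylor polynomial that is multilinear in these measurements. We use the corrected values in the losses for the responses and the inverse propensities.
\item \textbf{Corrected AIPW.} The response and the weight are evaluated with disjoint sets of measurements, and the resulting scores are cross-fitted.
\end{itemize}

\subsubsection*{Contributions to theory}
\begin{itemize}
\item \textbf{Efficiency without pervasiveness.} Theorem \ref{thm:main} gives an asymptotically linear expansion with an explicit remainder. For example, if $p=n^2$ and $\beta=2$, then $\lambda\gg n^{5/8}$ suffices. The product-rate argument needs $\lambda\gg n^{3/4}$, and \cite{FJKY} needs $\lambda\asymp n^2$.
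\item \textbf{Lower bounds.} Theorem \ref{thm:lower} shows that each of the four remainder terms is needed, one of them up to a logarithm. The term $\sigma\sqrt{\log p/n}$ is an interaction between estimating the loadings and selecting the variables.
\item \textbf{The exact range of dimensions.} In the model of \cite{FJKY}, efficiency is attainable exactly when $p\gg\sqrt n$ and $\log p\ll\sqrt n$. A version of our estimator built from ReLU networks covers this whole range.
\end{itemize}

\begin{remark}[Scope]
Our estimator differs from FIDDLE. It splits the sample, and it minimizes a loss over a large finite class, for which we claim no fast algorithm. We keep the smoothness condition of \cite{FJKY}. The logarithmic gap in the term $\sigma^{2\beta}$ is not closed here.
\end{remark}

\subsection{Related works}

Principal components with weak factors are studied in \cite{BN,FYZ}, and an error of the form $1/\lambda+\sigma^2$ is familiar from spectral methods \cite{AFW}. The closest result we know on treatment effects is by Liao, Tong, Wang and Xiu \cite{LTWX}. They prove root-$n$ normality for a coefficient in a linear factor-augmented regression when $p\asymp n$ and $\lambda\gg\sqrt n\log n$. Their noise is a linear transform of independent variables; unlike us, they allow unbounded and serially dependent factors. A jackknife correction for linear regression on weak factors appears in \cite{JUY}. Yadav, Bo, Ghassami and Mukherjee \cite{YBGM} identify causal effects up to $O(1/p)$ in linear models with pervasive factors. The terms $\sigma^{2\beta}$ and $\sigma\sqrt{\log p/n}$ come from nonlinear confounding, which these papers do not treat. Gu, Yin, Cai and Fan \cite{GYCF} and Gu \cite{Gu} improve the dependence of semiparametric estimators on the errors of black-box learners. That direction is complementary to ours.

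We use several known ideas. Power iteration on fresh blocks is analyzed in \cite{HP}. Our projections are diversified projections in the spirit of \cite{FL}, and split samples serve as instruments for weak factors in \cite{AM}. Evaluating the terms of a Taylor expansion at independent estimators is the method of Koltchinskii and Li \cite{KL}. The loss for inverse propensities is that of Riesz regression \cite{CNQS}, and separate samples for the two nuisances are used in \cite{NR}. The additional difficulty here is that the function being expanded is unknown. It must be learned from measurements whose errors are shared by all units and are controlled only through second moments.

Our lower bounds use mixtures in the manner of \cite{RTLV}. The term $\log p/n$ is the analogue of the sparse linear bound in \cite{CG}. The resolution $(N\log n)^{-1/2}$ of binomial mixtures appears in \cite{VKVK}, and hiding a confounder in an irregular function of a covariate goes back to \cite{RR}.

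\subsection{Organization of the manuscript}
Section \ref{sec:prep} collects definitions and standard tools. Section \ref{sec:method} constructs the estimator. Section \ref{sec:theory} gives the assumptions and results. The proofs are in the appendices.

\section{Preparation}\label{sec:prep}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\nu_{\min}$ for the least singular value. The symbol $P$ integrates over a new unit with the data held fixed, and $\|\cdot\|_2$ is the norm of $L_2(P)$. Covering numbers are denoted by $\cN$. We write $a\ll b$ for $a/b\to0$, and we assume $p\ge2$.

\begin{definition}[Smooth functions]
A function on $\R^t$ is $(b,C)$-smooth if its partial derivatives of orders $0,\dots,\lceil b\rceil-1$ are bounded by $C$, and those of the highest order are H\"older with exponent $b-\lceil b\rceil+1$ and constant $C$.
\end{definition}

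\begin{definition}[Hierarchical compositions \cite{FG}]
Fix a finite set $\cP\subset[1,\infty)\times\mathbb N$ and a constant $C_0\ge2$. Let $\cH(D,0,\cP)$ consist of the coordinate maps on $\R^D$. For $l\ge1$, let $\cH(D,l,\cP)$ consist of the functions $g(F_1,\dots,F_t)$, where $(b,t)\in\cP$, the function $g$ is $(b,C_0)$-smooth, and $F_i\in\cH(D,l-1,\cP)$. Put
\[
\gamma^*=\min_{(b,t)\in\cP}b/t,\qquad \beta=\min_{(b,t)\in\cP}b .
\]
\end{definition}

\begin{lemma}\label{lem:class}
Fix $D$, $l\ge1$ and a bounded cube in $\R^D$.
\begin{enumerate}
\item[(a)] All members of $\cH(D,l,\cP)$ are $(\beta,C)$-smooth for a common $C$.
\item[(b)] On the cube, $\log\cN(t,\cH(D,l,\cP),\|\cdot\|_\infty)\lesssim t^{-1/\gamma^*}$ for $t\le1$.
\item[(c)] For $N\ge2$, each member is approximated on the cube, with uniform error $O(N^{-2\gamma^*})$, by a ReLU network of constant depth, width $O(N)$ and weights bounded by $N^{O(1)}$.
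\end{enumerate}
\end{lemma}
Part (a) is the chain rule. For (b), a composition has a bounded number of Lipschitz components, each evaluated on a bounded cube, and each can be covered by the bound for H\"older balls \cite[Theorem 2.7.1]{VW}. Part (c) is \cite[Theorem 4]{FG}.

\begin{lemma}\label{lem:tools}
Let $P_m$ be the empirical measure of $m$ i.i.d.\ observations.
\begin{enumerate}
\item[(a)] {\rm\cite[Lemma 2.3.1 and Corollary 2.2.8]{VW}} For a finite class $\mathcal C$ with $\varrho=\max_{F\in\mathcal C}\|F\|_{L_2(P_m)}$,
\[
\E\max_{F\in\mathcal C}|(P_m-P)F|\lesssim m^{-1/2}\,\E\int_0^{\varrho}\sqrt{1+\log\cN(t,\mathcal C,L_2(P_m))}\,dt .
\]
\item[(b)] {\rm\cite[Theorem 5.1.1]{Tr}} If $Z\in\R^p$ and $\|Z\|^2\le b$, then $\E\|P_mZZ^\top\|\lesssim\|PZZ^\top\|+b\log p/m$.
\end{enumerate}
\end{lemma}

\section{Methodology}\label{sec:method}

The method uses $C_0,l,\cP$, upper bounds $\bar r\ge1$ and $d$ on $r$ and $|J|$, an exponent $c\in(0,1]$, and a threshold $\tau$. Set
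\[
k=\lceil\beta\rceil-1,\qquad Q=\lceil1/c\rceil,\qquad R=2\sqrt{\bar r}\,C_0^{3/2},
\]
and fix an odd integer $K\ge\max(4\beta,8/c)$. Split the sample into $L=Q+K+2k+5$ blocks of size $m=n/L$. Discarding fewer than $L$ units to make $m$ an integer changes none of the results. There are
\begin{itemize}
\item pretraining blocks, with empirical measures $P^{(0)},\dots,P^{(Q+1)}$;
\item a reference block $P_0$, correction blocks $P_1,\dots,P_{2k}$, and pilot blocks $P_{2k+1},\dots,P_{2k+K}$;
\item a fitting block $P_{\rm fit}$ and an evaluation block $P_{\rm ev}$.
\end{itemize}
Inverses of singular matrices are read as pseudoinverses.

\subsection{Constructing replicated projections}
For each candidate dimension $r'\in\{1,\dots,\bar r\}$, attach an independent vector $\gamma\sim N(0,I_{r'})$ to every unit of the first pretraining block. Define
\[
\Gamma_0=\sqrt m\,P^{(0)}[x\gamma^\top],\qquad
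\Gamma_q=P^{(q)}[xx^\top]\,\Gamma_{q-1}\ \ (1\le q\le Q),\qquad
S=\Gamma_Q^\top P^{(Q+1)}[xx^\top]\Gamma_Q .
\]
Let $\phi(x)$ be the projection of $S^{-1/2}\Gamma_Q^\top x$ onto the ball of radius $R$. Put $W_j=P_j[x\phi(x)^\top]$ for $0\le j\le 2k+K$.

Let $\hat r$ be the largest $r'$ for which $\nu_{\min}(W_{2k+1}^\top W_0)\ge\tau$, or zero if there is none. Using $r'=\hat r$, define the scores
\begin{equation}\label{eq:scores}
s_j(x)=(W_j^\top W_0)^{-1}W_j^\top x,\qquad 1\le j\le 2k+K .
\end{equation}
The pilot score $\tilde s(x)$ is the coordinatewise median of the $K$ scores from the pilot blocks.

For a function $g(s,x)$, let $D^ig$ be its $i$th derivative in $s$, viewed as an $i$-linear form. Its two corrected evaluations are
\begin{equation}\label{eq:taylor}
\cT_ag(x)=\one_{\{\|\tilde s\|\le R\}}\sum_{i=0}^k\frac1{i!}\,D^ig(\tilde s,x)\big[s_{(a-1)k+1}-\tilde s,\dots,s_{(a-1)k+i}-\tilde s\big],\qquad a=1,2 .
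\end{equation}
If $\hat r=0$, there is no argument $s$ and $\cT_ag=g$.

\subsection{Response and propensity estimation}
Fix a smooth, compactly supported $\chi$ with $\chi(v)=1/v$ on $[1/C_0,1]$. Let $\cG_0$ consist of the functions
\[
g(s,x)=\vartheta\big(F(H_1s,\;x_J-H_2s)\big),\qquad \vartheta\in\{{\rm id},\ \chi,\ \chi(1-\cdot)\},
\]
where $|J|\le d$, $F\in\cH(\hat r+|J|,l,\cP)$, $\|H_1\|\le R$ and $\|H_2\|\le C_0\sqrt{d\bar r}R$. Give $\cG_0$ the supremum norm over $\|s\|\le2R$ and $\max_j|x_j|\le\bar rC_0^2+C_0$. Let $\cG\subset\cG_0$ be a minimal $\epsilon_n$-net, where $\epsilon_n=n^{-\gamma^*/(2\gamma^*+1)}$.

For $t=0,1$ put $D_t=\one_{\{T=t\}}$, and consider
\begin{equation}\label{eq:loss}
\min_{g\in\cG}\ P_{\rm fit}\big[D_t\,\cT_1g\,\cT_2g-Y(\cT_1g+\cT_2g)\big].
\end{equation}
The minimizer with $Y=D_ty$ is the response estimate $\hat\mu_t$. The minimizer with $Y=1$ is the inverse propensity estimate $\hat a_t$.

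\subsection{ATE estimation}
Compute $P_{\rm ev}[\hat\psi_1-\hat\psi_0]$, where
\[
\hat\psi_t=\cT_1\hat\mu_t+D_t\,(\cT_2\hat a_t)\,(y-\cT_1\hat\mu_t).
\]
Our estimator $\hat\mu$ averages this quantity over the $L$ cyclic assignments of roles to blocks.

\begin{remark}[A ReLU version]\label{rem:relu}
Define $\hat\mu^{\rm NN}$ in the same way with two changes. Take $k=0$. Let $\cG$ consist of the ReLU networks with input $(s,x_J)$ for some $|J|\le d$, large constant depth, width of order $(n/\log n)^{1/(4\gamma^*+2)}$, and output truncated at $C_0$. Their weights lie in $n^{-C_2}\mathbb Z\cap[-n^{C_1},n^{C_1}]$, where first $C_1$ and then $C_2$ is a large enough constant.
\end{remark}

\section{Theory}\label{sec:theory}

\subsection{Model}
We observe $n$ i.i.d.\ copies of $(y,T,x)$, with $x$ as in \eqref{eq:factor}. Let $\cA$ be the sigma-field generated either by $x$, as in \cite{FJKY}, or by $(f,u)$. All results hold for both choices. Write
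\[
\mu_t^*=\E[y(t)\mid\cA],\qquad \pi^*=\PP(T=1\mid\cA),\qquad a_1^*=1/\pi^*,\qquad a_0^*=1/(1-\pi^*).
\]
Put $\psi_t=\mu_t^*+D_ta_t^*(y-\mu_t^*)$ and $\psi=\psi_1-\psi_0-\mu$. The semiparametric efficiency bound \cite{Hahn} for an observer of $\cA$ is
\[
\veff=\E\psi^2=\E\Big[(\mu_1^*-\mu_0^*-\mu)^2+\frac{{\rm Var}(y(1)\mid\cA)}{\pi^*}+\frac{{\rm Var}(y(0)\mid\cA)}{1-\pi^*}\Big].
\]

\subsection{Assumptions}

\begin{assumption}[Boundedness]\label{as:bdd}
$r\le\bar r$, and all entries of $B$, $f$ and $u$ lie in $[-C_0,C_0]$.
\end{assumption}

\begin{assumption}[Unconfoundedness, overlap and noise]\label{as:causal}
Given $\cA$, the treatment is independent of $(y(0),y(1))$. Moreover $1/C_0\le\pi^*\le1-1/C_0$ and $\E[\exp\{(y(t)-\mu_t^*)^2/C_0^2\}\mid\cA]\le2$.
\end{assumption}

\begin{assumption}[Function class]\label{as:class}
Each of $\mu_0^*,\mu_1^*,\pi^*$ equals $F(f,u_J)$ for its own $J$ with $|J|\le d$ and its own $F\in\cH(r+|J|,l,\cP)$. Also $\gamma^*>1/2$.
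\end{assumption}

\begin{assumption}[Factor strength]\label{as:weak}
$r\ge1$, $\lambda\ge1$ and, with $B^+=(B^\top B)^{-1}B^\top$,
\[
B^\top B\succeq\lambda I,\qquad \E ff^\top\succeq I/C_0,\qquad
\E\|B^+u\|^2\le C_0/\lambda,\qquad \|\E uu^\top\|\le C_0(1+\lambda/\sqrt p).
\]
\end{assumption}

Let $\cM(p,\lambda)$ be the set of laws satisfying Assumptions \ref{as:bdd}--\ref{as:weak}, and let $\omega=\max(1,\|\E uu^\top\|)$. The quantities $C_0,\bar r,d,l,\cP,c$ are fixed. The law, $p$ and $\lambda$ may vary arbitrarily with $n$, so the results are uniform over the model.

\begin{remark}[Discussion of the assumptions]
The last two conditions of Assumption \ref{as:weak} hold whenever $\|\E uu^\top\|$ is bounded. They also follow from the assumptions of \cite{FJKY}, where $\lambda\asymp p$ and $\sum_{i,j}|\E u_iu_j|\lesssim p$. Indeed, boundedness then gives $\E\|B^\top u\|^2\lesssim p$ and $\|\E uu^\top\|_F^2\lesssim p$. Nondegeneracy of $\E ff^\top$ is implicit in \cite{FJKY}, whose Theorem 1 is proved by comparing the sample covariance with $BB^\top$. Thus our model contains theirs, with the usual convention that H\"older balls bound the lower derivatives too. We do not need their Assumption 8 on $\E fu^\top$, and the eigenvalues of $B^\top B$ need not have the same order.
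\end{remark}

\subsection{Main results}
The upper bounds use the conditions
\begin{equation}\label{eq:cond}
\lambda\ge n^c\big(1+\sqrt{p/n}\big),\qquad \omega+\sqrt{p\omega}/n\ll\tau\ll\lambda .
\end{equation}
Given the first condition, $\tau=\lambda/\log n$ satisfies the second. We start with the pretraining step.

\begin{theorem}[Pretraining and the number of factors]\label{thm:pre}
Under Assumptions \ref{as:bdd} and \ref{as:weak} and \eqref{eq:cond}, $\PP(\hat r=r)\to1$. Let $z$ be the vector of the first $r$ standardized population principal components of $x$. For $r'=r$ there is a random orthogonal matrix $O$ with $\|\phi-Oz\|_2=o_P(1)$.
\end{theorem}

Our main result is the following expansion.

\begin{theorem}[Asymptotic linearity and efficiency]\label{thm:main}
Under Assumptions \ref{as:bdd}--\ref{as:weak} and \eqref{eq:cond}, there is $c'>0$, depending only on $c$ and $\gamma^*$, such that
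\begin{equation}\label{eq:main}
\hat\mu-\mu=\frac1n\sum_{i=1}^n\psi^{(i)}+O_P\big(\Rn+n^{-1/2-c'}\big),\qquad
\Rn=\frac1\lambda+\sigma^{2\beta}+\sigma\sqrt{\frac{\log p}n}+\frac{\log p}n .
\end{equation}
Here $\psi^{(i)}$ is the value of $\psi$ for unit $i$. If \eqref{eq:region} holds and $\liminf\veff>0$, then
\[
\sqrt{n/\veff}\,(\hat\mu-\mu)\to N(0,1).
\]
The expansion \eqref{eq:main} holds for $\hat\mu^{\rm NN}$ with $\Rn$ replaced by $1/\lambda+\sigma^2+\log p/n$. If $r=0$, it holds for both estimators with $\Rn$ replaced by $\log p/n$, under only Assumptions \ref{as:bdd}--\ref{as:class} and $\tau\gg\omega+\sqrt{p\omega}/n$.
\end{theorem}

For the converse results, assume that $1\le\lambda\le p/16$, that $d\ge1$, that $C_0$ is large enough in terms of $\cP$ and $l$, and that some $(b,t)\in\cP$ has $t\ge2$. The last condition only excludes classes whose members all depend on a single coordinate.

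\begin{theorem}[Lower bound]\label{thm:lower}
Put $\bar\sigma^2=1/(\sigma^{-2}+\log n)$, $t_n=\min(1,\log p/n)$ and
\[
\Rlow=\frac1\lambda+\Big(\frac{\bar\sigma^2}{\log n}\Big)^{\beta}+\bar\sigma\sqrt{t_n}+t_n .
\]
There is $c_1>0$ such that, with the infimum taken over all estimators,
\[
\liminf_{n\to\infty}\ \inf_{\tilde\mu}\ \sup_{\cM(p,\lambda)}\PP\big(|\tilde\mu-\mu|\ge c_1(n^{-1/2}+\Rlow)\big)\ge\frac14 .
\]
This remains true in the submodel where $f$ is a function of $x$, both $f$ and $u$ are centered, $\|\E uu^\top\|+\|\E fu^\top\|_F\lesssim1$, and $\sum_{i,j}|\E u_iu_j|\lesssim p$.
\end{theorem}

Under \eqref{eq:cond} we have $\bar\sigma\sim\sigma$. So for $\log p\le n$ the two theorems match, apart from the factor $(\log n)^{\beta}$ in one term.

Say that \emph{efficient estimation is possible} if some estimator satisfies $\sqrt{n/\veff}(\tilde\mu-\mu)\to N(0,1)$ along every sequence of laws in $\cM(p,\lambda)$ with $\liminf\veff>0$.

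\begin{corollary}[The efficiency region]\label{cor}
Conditions \eqref{eq:region} are sufficient for efficient estimation. With $n^{1/(4\beta)}$ replaced by $n^{1/(4\beta)}/\sqrt{\log n}$, they are necessary. In particular:
\begin{enumerate}
\item[(a)] If $\lambda\asymp p$, it is possible if and only if $p\gg\sqrt n$ and $\log p\ll\sqrt n$. In that case $\hat\mu^{\rm NN}$ is efficient.
\item[(b)] If $p\lesssim n^{2-1/(2\beta)}$, it is possible if and only if $\lambda\gg\sqrt n$.
\item[(c)] If $\log p\gtrsim n^{1/(2\beta)}$, it is possible if and only if $\log p\ll\sqrt n$ and $\lambda\gg\sqrt{p\log p/n}$.
\end{enumerate}
\end{corollary}

\begin{remark}[Discussion of the results]
When $\lambda\asymp p$, the submodel in Theorem \ref{thm:lower} satisfies the distributional assumptions of \cite{FJKY}. Part (a) is therefore the exact range of dimensions for their problem.

The estimator depends on the factor strength only through $c$ and $\tau$, and $c=1/(4\beta)$ works throughout \eqref{eq:region}. If $\|\E uu^\top\|$ is bounded, $\tau=\sqrt n+\sqrt{p/n}$ also works throughout \eqref{eq:region}, so $\lambda$ need not be known. Under the assumptions of \cite{FJKY}, including their case $r=0$, one can take $\tau=p^{3/4}\log n$.
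\end{remark}

\appendix

\section{Proof of Theorem \ref{thm:pre}}

In Appendices A and B, $n$ is large and
\[
h=\lambda^{-1/2}+n^{-1/2}+\sigma,\qquad \rho=\omega/\lambda+n^{-1/2}.
\]
The assumptions give $\lambda\lesssim p$ and $\omega/\lambda\lesssim1/\lambda+p^{-1/2}$. Together with \eqref{eq:cond} and $\sigma p^{-1/2}=1/(\sqrt n\lambda)$, these yield
\begin{equation}\label{eq:scales}
\frac\omega\lambda\lesssim\lambda^{-1/2},\qquad
\rho\lesssim h\lesssim n^{-c/2},\qquad
\frac{p\omega}{n\lambda^2}\lesssim\sigma^2+\frac\sigma{\sqrt n}\lesssim h^2,\qquad
\rho h\lesssim\frac1\lambda+\frac h{\sqrt n}.
\end{equation}

Let $\Lambda$ be the diagonal matrix of the $r$ largest eigenvalues of $\E xx^\top$, and let $V$ contain their eigenvectors. Set $z=\Lambda^{-1/2}V^\top x$, $w=x-VV^\top x$ and $\Sigma_w=\E ww^\top$. For any two units,
\begin{equation}\label{eq:inner}
x^\top x'=z^\top\Lambda z'+w^\top w',\qquad \E zz^\top=I,\qquad \E zw^\top=0,\qquad \|w\|^2\lesssim p .
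\end{equation}

\begin{lemma}\label{lem:pc}
We have $\|\Lambda^{-1}\|\lesssim1/\lambda$ and $\|\Sigma_w\|\le\omega$. There is a matrix $G$ with $\|z-Gf\|_2\lesssim\lambda^{-1/2}$, and both $\|G^{-1}\|$ and $\|Gf\|$ are at most $R/2+o(1)$.
\end{lemma}
\begin{proof}
If $v$ is orthogonal to the columns of $B$, then $v^\top x=v^\top u$. By the Courant--Fischer theorem, the $(r+1)$st eigenvalue of $\E xx^\top$ is at most $\omega$.

Put $\bar f=B^+x=f+B^+u$, so that $\E\bar f\bar f^\top=\E ff^\top+o(1)$. For $v=(B^+)^\top b$ we get $\E(v^\top x)^2=\E(b^\top\bar f)^2\gtrsim\|b\|^2\ge\lambda\|v\|^2$. Hence the $r$th eigenvalue is $\gtrsim\lambda$.

Let $V_1=V\Lambda^{-1/2}$, $B_\perp=I-BB^+$ and $G=V_1^\top B$. Then $z=G\bar f+(B_\perp V_1)^\top u$. Since $V_1=\E[xz^\top]\Lambda^{-1}$,
\[
\|B_\perp V_1\|=\|B_\perp\E[uz^\top]\Lambda^{-1}\|\lesssim\sqrt\omega/\lambda .
\]
Thus $\|z-G\bar f\|_2\lesssim\omega/\lambda\lesssim\lambda^{-1/2}$, and $G\,\E[\bar f\bar f^\top]G^\top=I+o(1)$. The eigenvalues of $\E ff^\top$ lie in $[1/C_0,\bar rC_0^2]$. So $\|G\|^2\le C_0+o(1)$ and $\|G^{-1}\|^2\le\bar rC_0^2+o(1)$, which gives the remaining claims.
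\end{proof}

\paragraph{Step 1: moments of matrix products.}
Take $r'=r$. Put $Z_0=\sqrt mP^{(0)}[\gamma w^\top]$. For $q\ge1$ put $Z_q=P^{(q)}[zw^\top]$ and $S_q=P^{(q)}[ww^\top]$. Define
\[
\Pi_{i,q}=\lambda^{-(q-i+1)}Z_iS_{i+1}\cdots S_q,\qquad 0\le i\le q .
\]
We have $w^\top\Sigma_ww\lesssim p\omega$. Splitting second moments into squared mean and variance, we obtain, for a fixed matrix $X$ and a fixed vector $v$,
\begin{align}
\E\|XS_q\Sigma_w^{1/2}\|_F^2&\lesssim(\omega^2+p\omega/n)\|X\Sigma_w^{1/2}\|_F^2\lesssim\lambda^2h^2\|X\Sigma_w^{1/2}\|_F^2,\label{eq:contract}\\
\E\|S_qv\|^2&\lesssim(\omega^2+p\omega/n)\|v\|^2\lesssim\lambda^2h^2\|v\|^2.\label{eq:contract2}
\end{align}
The matrices $Z_i$ are centered. So $\E\|Z_i\Sigma_w^{1/2}\|_F^2$ is $O(\lambda^2h^2)$ for $i\ge1$ and $O(n\lambda^2h^2)$ for $i=0$. Independence of the blocks and \eqref{eq:contract} give
\begin{equation}\label{eq:path1}
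\sum_{i\le Q}\E\|\Pi_{i,Q}\Sigma_w^{1/2}\|_F^2\lesssim h^2+nh^{2(Q+1)}\to0 .
\end{equation}

By Lemma \ref{lem:pc}, $z$ is within $o(1)$ in $L_2$ of a bounded vector. Hence $P^{(i)}[zz^\top]=I+o_P(1)$ for every $i$. For $i\ge1$ let $\iota_i$ be the indicator that this matrix has norm at most $2$, and let $\iota_0=1$. Then $\E\,\iota_i\|Z_iv\|^2\lesssim\omega\|v\|^2$, by Cauchy--Schwarz for $i\ge1$ and directly for $i=0$. By \eqref{eq:contract2}, $\E\,\iota_i\|\Pi_{i,q}v\|^2\lesssim\omega\lambda^{-2}\|v\|^2$. Apply this to the rows of the independent matrix $Z_{q+1}$, for which $\E\|Z_{q+1}\|_F^2\lesssim p/n$. We get
\begin{equation}\label{eq:path2}
\|\Pi_{i,q}Z_{q+1}^\top\|=O_P(h).
\end{equation}

\paragraph{Step 2: the iteration.}
We show by induction that, with probability tending to one,
\begin{equation}\label{eq:induct}
\Gamma_q^\top x=C^{(q)}(z+E_qw),\qquad E_q=\sum_{i\le q}X_{i,q}\Pi_{i,q},
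\end{equation}
where $C^{(q)}$ is invertible and the $r\times r$ matrices $X_{i,q}$ are $O_P(1)$.

By \eqref{eq:inner}, $\Gamma_0^\top x=M^{(0)}\Lambda z+Z_0w$ with $M^{(0)}=\sqrt mP^{(0)}[\gamma z^\top]$. Given the covariates, the rows of $M^{(0)}$ are independent centered Gaussian vectors with covariance $I+o_P(1)$. Its inverse is therefore $O_P(1)$, and we can take $E_0=\Lambda^{-1}(M^{(0)})^{-1}Z_0$.

If \eqref{eq:induct} holds at $q-1$, then \eqref{eq:inner} gives
\[
\Gamma_q^\top x=C^{(q-1)}\big\{M^{(q)}\Lambda z+(Z_q+E_{q-1}S_q)w\big\},\qquad
M^{(q)}=P^{(q)}[zz^\top]+E_{q-1}Z_q^\top .
\]
By \eqref{eq:path2}, $M^{(q)}=I+o_P(1)$. So \eqref{eq:induct} holds with $E_q=\Lambda^{-1}(M^{(q)})^{-1}(Z_q+E_{q-1}S_q)$.

Now \eqref{eq:path1} gives $\|E_Qw\|_2=o_P(1)$. By Markov's inequality on the last pretraining block, $S=C^{(Q)}S'(C^{(Q)})^\top$ with $S'=I+o_P(1)$. The matrix $O=S^{-1/2}C^{(Q)}(S')^{1/2}$ is orthogonal, and
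\[
S^{-1/2}\Gamma_Q^\top x=O(S')^{-1/2}(z+E_Qw).
\]
This is within $o_P(1)$ of $OGf$ in $L_2(P)$. Projection onto the ball is a contraction that fixes $OGf$. Hence $\|\phi-Oz\|_2=o_P(1)$.

\paragraph{Step 3: the number of factors.}
For any $r'$, condition on $\phi$ and put
\[
M_j=P_j[\phi z^\top],\qquad U_j=P_j[\phi w^\top],\qquad M=P[\phi z^\top],\qquad U=P[\phi w^\top].
\]
Then
\begin{equation}\label{eq:W}
W_j^\top x=M_j\Lambda z+U_jw,\qquad W_j^\top W_0=M_j\Lambda M_0^\top+U_jU_0^\top .
\end{equation}
Since $\phi$ is bounded, $\|M_j-M\|=O_P(n^{-1/2})$ and
\begin{equation}\label{eq:U}
\|U\|_F^2\lesssim\omega,\qquad \E\|(U_j-U)v\|^2\lesssim\omega\|v\|^2/n,\qquad \E\|U_0\|_F^2\lesssim\omega+p/n .
\end{equation}
For $j\ge1$ these imply $\E\|(U_j-U)U_0^\top\|_F^2\lesssim(\omega/n)(\omega+p/n)$ and $\E\|UU_0^\top\|_F^2\lesssim\omega^2$. Thus
\begin{equation}\label{eq:UU}
\|U_jU_0^\top\|=O_P(\omega+\sqrt{p\omega}/n),
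\end{equation}
which is both $o_P(\tau)$ and $O_P(\lambda\rho)$.

If $r'>r$, the matrix $M_j\Lambda M_0^\top$ is singular, so $\nu_{\min}(W_j^\top W_0)=o_P(\tau)$. If $r'=r$, then $M=O+o_P(1)$, so $\nu_{\min}(W_j^\top W_0)\gtrsim\lambda\gg\tau$ with probability tending to one. \qed

\section{Proof of Theorem \ref{thm:main}}

It is enough to treat one assignment of roles. By Theorem \ref{thm:pre}, we may analyze the procedure run with $r'=r$. Fix $\varepsilon\in(0,1)$. We discard a bounded number of events, each of probability $O(\varepsilon)+o(1)$, and let the constants in $\lesssim$ depend on $\varepsilon$.

Let $\cF$ be generated by the pretraining, reference and pilot blocks. Expectations given $\cF$ use only those discarded events that belong to $\cF$, so the correction blocks keep their i.i.d.\ law. Write $\Rup=\Rn+n^{-1/2-c'}$, where $c'>0$ is small enough.

\paragraph{Step 1: the scores measure a common target.}
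Put $A=(M^\top)^{-1}=O+o_P(1)$ and $N=\lambda A\Lambda^{-1}M^{-1}$, so that $\|N\|\lesssim1$. Define the following functions of $x$:
\[
s=Az+\frac{NUw}\lambda,\qquad \xi_j=\frac{N(U_j-U)w}\lambda,\qquad
\eta=\frac{\|Uw\|}\lambda,\qquad \eta_j=\frac{\|(U_j-U)w\|}\lambda .
\]
Lemma \ref{lem:pc}, \eqref{eq:scales} and \eqref{eq:U} give
\begin{equation}\label{eq:eta}
P\eta^2\le R^2\rho^2,\qquad \|s-AGf\|_2\lesssim\lambda^{-1/2},\qquad
\|\xi_j\|\lesssim\eta_j,\qquad \sup_x\E[\eta_j(x)^2\mid\phi]\lesssim h^2 .
\end{equation}
By \eqref{eq:W} and \eqref{eq:UU},
\[
s_j=A_j(z+\Lambda^{-1}M_j^{-1}U_jw),\qquad
A_j=(M_0^\top+\Lambda^{-1}M_j^{-1}U_jU_0^\top)^{-1}=A+O_P(\rho).
\]
Only $\Lambda^{-1}$ appears here, which is why unequal strengths do no harm. It follows that
\[
s_j-s-\xi_j=(A_jA^{-1}-I)(s+\xi_j)+A_j\Lambda^{-1}(M_j^{-1}-M^{-1})U_jw .
\]
Hence, simultaneously for all $x$,
\begin{equation}\label{eq:ideal}
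\|s_j-s-\xi_j\|\lesssim\rho(\|s\|+\eta_j)+n^{-1/2}\eta .
\end{equation}

\paragraph{Step 2: the pilot.}
Let $\Delta=s-\tilde s$, and let $\tilde\eta$ be the median of $\eta_j$ over the pilot blocks. More than half of the pilot scores have $\eta_j\le\tilde\eta$. So \eqref{eq:ideal} gives
\begin{equation}\label{eq:Delta}
\|\Delta\|\lesssim\rho\|s\|+\tilde\eta+n^{-1/2}\eta .
\end{equation}
By \eqref{eq:eta} and independence, $\PP(\tilde\eta(x)>th\mid\phi)\lesssim t^{-(K+1)}$ for all $x$ and $t>0$. Integrating and using Markov's inequality, we may assume $P\tilde\eta^K\lesssim h^K$.

Define the $\cF$-measurable sets
\[
\cX=\{x:\tilde\eta\le\sqrt h,\ \eta\le\rho\sqrt{n/\varepsilon}\},\qquad \cS=\cX\cap\{\|\tilde s\|\le R\}.
\]
Since $K\ge8/c$, we have $P(\cX^c)\le R^2\varepsilon/n+O(n^{-2})$. With probability $1-O(\varepsilon)-o(1)$, all fitting and evaluation units lie in $\cX$. On that event the estimator is unchanged if the indicator in \eqref{eq:taylor} is replaced by $\one_\cS$. From now on we analyze this modified estimator.

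On $\cS$, insert $\|s\|\le R+\|\Delta\|$ into \eqref{eq:Delta} and use $\rho\to0$. This gives
\begin{equation}\label{eq:onS}
\|\Delta\|\lesssim\rho+\tilde\eta=o(1),\qquad \|s\|\le2R,\qquad \|s_j-s-\xi_j\|\lesssim\rho(1+\eta_j)\qquad\text{on }\cS .
\end{equation}
Conversely, \eqref{eq:Delta} shows that every $x\in\cX$ with $\|s\|\le3R/4$ belongs to $\cS$. Since $\|AGf\|\le R/2+o(1)$, \eqref{eq:eta} and \eqref{eq:onS} yield
\begin{equation}\label{eq:Sc}
P(\cS^c)\lesssim1/\lambda+1/n,\qquad P[\one_\cS\|\Delta\|^K]\lesssim h^K .
\end{equation}

\paragraph{Step 3: the corrected evaluations.}
Let $\cT_a^\circ$ be $\cT_a$ with each correction score $s_j$ replaced by $s+\xi_j$. Let $\bar\cT$ be the operator obtained by replacing each of them by $s$. Define
\[
|g|_h=\max_{0\le i\le k}h^i\sup_{\|s\|\le R,\,x}\|D^ig(s,x)\|,\qquad
\Xi_a=\one_\cS\prod_{j=(a-1)k+1}^{ak}\Big(1+\frac{\|\Delta\|+\eta_j}h\Big),\qquad \Xi=\Xi_1\Xi_2 .
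\]
By independence of the blocks, \eqref{eq:eta}, \eqref{eq:Sc} and $K\ge4k$,
\begin{equation}\label{eq:Xi}
\E[P\Xi^2\mid\cF]\lesssim P[\one_\cS(1+\|\Delta\|/h)^{4k}]\lesssim1 .
\end{equation}
We may therefore assume $P\Xi^2\lesssim1$.

On $\cS$, each of $s_j-\tilde s$, $\Delta+\xi_j$ and $\Delta$ has norm $\lesssim h+\|\Delta\|+\eta_j$. Members of $\cG_0$ are uniformly $(\beta,C)$-smooth in $s$, by Lemma \ref{lem:class}(a). So for $g,\tilde g\in\cG$ and $\cT\in\{\cT_a,\cT_a^\circ,\bar\cT\}$,
\begin{equation}\label{eq:ops}
|\cT g-\one_\cS g(\tilde s,x)|\lesssim h\Xi_a,\qquad
|\cT g-\cT\tilde g|\lesssim|g-\tilde g|_h\Xi_a,\qquad
|\cT_ag-\cT_a^\circ g|\lesssim\rho\Xi_a .
\end{equation}
For the last bound, replace the arguments of each multilinear form one at a time and use \eqref{eq:onS}. By \eqref{eq:onS} and Taylor's theorem, we also have
\begin{equation}\label{eq:bias}
|\bar\cT g|\lesssim1,\qquad |\bar\cT g-g(s,x)|\lesssim\|\Delta\|^\beta\quad\text{on }\cS .
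\end{equation}

\paragraph{Step 4: entropy.}
Cover $F$ by Lemma \ref{lem:class}(b), discretize $H_1$ and $H_2$, and count the sets $J$. This gives $\log\cN(t,\cG_0,\|\cdot\|_\infty)\lesssim t^{-1/\gamma^*}+\log p$. In particular $\log|\cG|\lesssim n\epsilon_n^2+\log p$.

Suppose $\|g-\tilde g\|_\infty\le t$ and $\|s\|\le R$. The Taylor polynomial of degree $k$ of $v\mapsto(g-\tilde g)(s+hv,x)$ is bounded by $t+Ch^\beta$ on the unit ball. All norms on polynomials of degree $k$ are equivalent, so $|g-\tilde g|_h\lesssim t+h^\beta$.

Use this bound at scales above a constant times $h^\beta$, and use $|\cG|$ at smaller scales. Since $\gamma^*>1/2$,
\[
\cE:=\int_0^h\sqrt{1+\log\cN(t,\cG,|\cdot|_h)}\,dt\lesssim h\sqrt{\log p}+h^{1-1/(2\gamma^*)}+h^\beta\sqrt n\,\epsilon_n .
\]
Let $\ell_n=\sqrt{\log n}$ if $p\le n^2$, and let $\ell_n=1$ otherwise. We claim that
\begin{equation}\label{eq:budget}
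\rho h+h^{2\beta}+\epsilon_n^2\log n+\ell_n\cE/\sqrt n\lesssim\Rup .
\end{equation}
The first three terms are bounded by \eqref{eq:scales}, $\beta\ge1$ and $\gamma^*>1/2$. Next, $\ell_nh^{1-1/(2\gamma^*)}$ is polynomially small, and $\ell_nh^\beta\epsilon_n\le h^{2\beta}+\epsilon_n^2\log n$. If $p\le n^2$, then $\ell_nh\sqrt{\log p}$ is polynomially small. Otherwise use
\[
h\sqrt{\log p/n}\lesssim\sigma\sqrt{\log p/n}+1/\lambda+\log p/n .
\]
This proves \eqref{eq:budget}.

\paragraph{Step 5: errors shared by all units.}
Every unit is scored with the same correction blocks, so the measurement errors are dependent across units. The next lemma shows that they still average out, uniformly over $\cG$.

\begin{lemma}\label{lem:bilinear}
Let $e,g_1^*,g_2^*$ be fixed bounded functions of $(f,u)$. Outside an event of probability $O(\varepsilon)+o(1)$, all $g_1,g_2\in\cG$ satisfy
\[
\Big|P\big[e(\cT_1g_1-g_1^*)(\cT_2g_2-g_2^*)\big]-P\big[e(\bar\cT g_1-g_1^*)(\bar\cT g_2-g_2^*)\big]\Big|
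\lesssim\Rup+\rho\sum_{a=1}^2\|\bar\cT g_a-g_a^*\|_2 .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:ops}, replacing $\cT_a$ by $\cT_a^\circ$ changes the first integrand by at most a constant times
\[
\rho\,\Xi\,\big(h+|\bar\cT g_1-g_1^*|+|\bar\cT g_2-g_2^*|\big).
\]
Its integral is within the stated bound.

After this replacement the integrand is affine in each of $\xi_1,\dots,\xi_{2k}$. It equals the second integrand when all of them are zero. Switching them on one at a time writes the difference as $\sum_{j\le2k}b_j^\top\xi_j$, where $b_j=b_j(g_1,g_2)$ does not depend on block $j$.

Let $\Xi_{-j}$ be $\Xi$ with $\eta_j$ set to zero. The coefficient of $\xi_j$ in a Taylor term of order $i\ge1$ is an $i$th derivative applied to $i-1$ increments. The bounds of Step 3 therefore give
\begin{equation}\label{eq:coef}
\|b_j\|\lesssim\Xi_{-j},\qquad
\|b_j(g_1,g_2)-b_j(\tilde g_1,\tilde g_2)\|\lesssim h^{-1}\big(|g_1-\tilde g_1|_h+|g_2-\tilde g_2|_h\big)\Xi_{-j}.
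\end{equation}

Condition on $\cF$ and on the other correction blocks. Exchanging the two averages gives
\[
P[b_j^\top\xi_j]=(P_j-P)F_{b_j},\qquad F_b(x')=\lambda^{-1}\phi(x')^\top N^\top P[bw^\top]\,w' .
\]
By Cauchy--Schwarz, each row of $P[bw^\top]$ has the form $v^\top\Sigma_w^{1/2}$ with $\|v\|\le\|b\|_2$. Hence
\[
\|F_b\|_{L_2(P_j)}\lesssim\Omega\|b\|_2,\qquad \Omega^2=\lambda^{-2}\|P_j[ZZ^\top]\|,\qquad Z=\Sigma_w^{1/2}w .
\]
The map $b\mapsto F_b$ is linear. Lemma \ref{lem:tools}(a) and \eqref{eq:coef} thus bound the conditional expectation of $\max_{g_1,g_2}|P[b_j^\top\xi_j]|$ by a constant times
\[
\|\Xi_{-j}\|_2\,\frac{\E\Omega}h\,\frac{\cE}{\sqrt n}.
\]
In view of \eqref{eq:Xi}, \eqref{eq:budget} and Markov's inequality, it remains to prove $\E\Omega^2\lesssim\ell_n^2h^2$.

We have $\|Z\|^2\lesssim p\omega$ and $\|PZZ^\top\|\le\omega^2$. For $p\le n^2$, the bound follows from Lemma \ref{lem:tools}(b) and \eqref{eq:scales}. For $p>n^2$, pass to the $m\times m$ Gram matrix of the vectors $Z$. Its diagonal entries are $O(p\omega)$. Its off-diagonal part has expected Frobenius norm at most $m({\rm tr}\,\Sigma_w^4)^{1/2}\lesssim m\sqrt{p\omega^3}$. So
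\[
\E\Omega^2\lesssim\frac{p\omega}{n\lambda^2}+\Big(\frac{p\omega}{n\lambda^2}\Big)^{1/2}\frac{\sqrt n\,\omega}\lambda\lesssim h^2,
\]
because $\sqrt n\,\omega/\lambda\lesssim\sqrt n/\lambda+\sqrt{n/p}\le\sigma+n^{-1/2}$ when $p>n^2$.
\end{proof}

\paragraph{Step 6: accuracy of the fitted functions.}

\begin{lemma}\label{lem:fit}
Let $(\hat g,g^*)$ be $(\hat\mu_t,\mu_t^*)$ or $(\hat a_t,a_t^*)$. Outside an event of probability $O(\varepsilon)+o(1)$, we have $\|\bar\cT\hat g-g^*\|_2^2\lesssim\Rup$.
\end{lemma}
\begin{proof}
Write $\delta(g)=\|\bar\cT g-g^*\|_2$. We have $g^*=\vartheta(F(f,x_J-B_Jf))$ for admissible $\vartheta,F,J$, where $B_J$ contains the rows of $B$ indexed by $J$. The matrix $H=(AG)^{-1}$ has norm at most $R$. So $\vartheta(F(Hs,x_J-B_JHs))$ belongs to $\cG_0$, and by \eqref{eq:eta} it is within $O(\lambda^{-1/2})$ of $g^*$ in $L_2(P)$. Let $g^\dagger$ be its nearest point in $\cG$. By \eqref{eq:Sc} and \eqref{eq:bias},
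\[
\delta(g^\dagger)^2\lesssim1/\lambda+1/n+\epsilon_n^2+h^{2\beta}\lesssim\Rup .
\]

Put $\zeta=Y-D_tg^*$ and $e=\E[D_t\mid\cA]\ge1/C_0$. Given $\cA$, the variable $\zeta$ is centered and sub-Gaussian. Up to a term free of $g$, the loss in \eqref{eq:loss} is
\[
\cL_g=D_t(\cT_1g-g^*)(\cT_2g-g^*)-\zeta(\cT_1g+\cT_2g-2g^*).
\]
Let $\bar\cL_g$ be the same expression with $\bar\cT$ in place of $\cT_1$ and $\cT_2$. Then $P\bar\cL_g=P[e(\bar\cT g-g^*)^2]\asymp\delta(g)^2$. We bound $P_{\rm fit}\cL_g-P\bar\cL_g$ in three parts, uniformly over $\cG$.

First, $\bar\cT g-g^*$ is bounded and $|\bar\cL_g|\lesssim(1+|\zeta|)|\bar\cT g-g^*|$. Thus $P|\bar\cL_g|^i\le i!\,C^i\delta(g)^2$ for $i\ge2$. Since $(1+\log|\cG|)/n\lesssim\Rup$, Bernstein's inequality and a union bound give
\[
|(P_{\rm fit}-P)\bar\cL_g|\lesssim\delta(g)\Rup^{1/2}+\Rup .
\]

Second, by \eqref{eq:ops}, the function $\cL_g-\bar\cL_g$ is bounded by $Ch(1+|\zeta|)\Xi$. Its increments in $g$ are bounded by $C|g-\tilde g|_h(1+|\zeta|)\Xi$. Also $\|(1+|\zeta|)\Xi\|_2\lesssim1$. Apply Lemma \ref{lem:tools}(a) to the fitting block, conditionally on the other blocks. With Markov's inequality, this gives
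\[
|(P_{\rm fit}-P)(\cL_g-\bar\cL_g)|\lesssim\cE/\sqrt n\lesssim\Rup .
\]

Third, the terms containing $\zeta$ have $P$-mean zero. So Lemma \ref{lem:bilinear} gives $|P(\cL_g-\bar\cL_g)|\lesssim\Rup+\rho\delta(g)$.

Since $\rho^2\lesssim\Rup$, the inequality $P_{\rm fit}\cL_{\hat g}\le P_{\rm fit}\cL_{g^\dagger}$ now yields $\delta(\hat g)^2\lesssim\Rup+\delta(\hat g)\Rup^{1/2}$. This proves the lemma.
\end{proof}

\paragraph{Step 7: the expansion.}
Put $\alpha_1=\cT_1\hat\mu_t-\mu_t^*$ and $\alpha_2=\cT_2\hat a_t-a_t^*$. Then
\[
\hat\psi_t-\psi_t=\alpha_1(1-D_ta_t^*)+D_t\alpha_2(y-\mu_t^*)-D_t\alpha_1\alpha_2 .
\]
The first two terms have $P$-mean zero. By Lemmas \ref{lem:bilinear} and \ref{lem:fit} and Cauchy--Schwarz, the third has mean $O(\Rup)$. By \eqref{eq:ops} and \eqref{eq:bias},
\[
|\alpha_1|+|\alpha_2|+|\alpha_1\alpha_2|\lesssim|\bar\cT\hat\mu_t-\mu_t^*|+|\bar\cT\hat a_t-a_t^*|+h\Xi .
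\]
So $\|\hat\psi_t-\psi_t\|_2\lesssim\Rup^{1/2}+h$. The evaluation block is independent of all the others. Chebyshev's inequality gives
\[
P_{\rm ev}(\hat\psi_t-\psi_t)=O_P\big(\Rup+(\Rup^{1/2}+h)/\sqrt n\big)=O_P(\Rup).
\]
Each block is the evaluation block once, so averaging proves \eqref{eq:main}. Conditions \eqref{eq:region} say that $\sqrt n\,\Rn\to0$. Since $\E\psi^4$ is bounded, Lyapunov's theorem gives the normal limit.

\paragraph{The ReLU version.}
When $k=0$ we have $\cT_1g=\cT_2g=\bar\cT g=\one_\cS g(\tilde s,x)$. The left side in Lemma \ref{lem:bilinear} is then zero and $\cL_g=\bar\cL_g$. So the proof uses only that $\cG$ is bounded, together with bounds on $\log|\cG|$ and $\delta(g^\dagger)$.

Let $N_0$ be the width. Then $\log|\cG|\lesssim N_0^2\log n+\log p$. The function $\vartheta\circ F$ is a composition with one more layer, which is arbitrarily smooth, so it has the same $\gamma^*$. Apply Lemma \ref{lem:class}(c) to it and absorb the linear map of $(s,x_J)$ into the first layer. The network is $n^{O(1)}$-Lipschitz in its weights, so rounding them costs at most $1/n$ for large $C_2$. Truncation does not increase the distance to $g^*$.

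As $\vartheta\circ F$ is Lipschitz, \eqref{eq:eta} and \eqref{eq:Sc} give $\delta(g^\dagger)\lesssim h+N_0^{-2\gamma^*}$. Steps 6 and 7 then hold with $\Rup$ replaced by $h^2+\log p/n+n^{-1/2-c'}$.

\paragraph{The case $r=0$.}
Here $w=x=u$, and \eqref{eq:UU} gives $\PP(\hat r=0)\to1$. All evaluation operators are the identity. The argument just given applies to both classes $\cG$, with no score error. \qed

\section{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor}}

We take $r=1$ and write $B=b$. Fix a law for $(f,u)$ and a function $g$ of $(f,u)$ with $|g|\le1/4$. Given $(f,u)$, let $T,y(0),y(1)$ be independent, with $y(t)\in\{-1,1\}$ and
\begin{equation}\label{eq:family}
\pi^*=\frac{1+g}2,\qquad \mu_1^*=\frac g{1+g},\qquad \mu_0^*=\frac g{1-g}.
\end{equation}
With $T'=2T-1$, the conditional mass function of $(T',y)$ and the ATE are
\begin{equation}\label{eq:gap}
\frac{1+(T'+y)g}4,\qquad \mu=-2\,\E\frac{g^2}{1-g^2}\le-2\E g^2 .
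\end{equation}
We always have $\veff\ge1$, and $g=0$ gives $\mu=0$ and $\veff=4$.

\begin{lemma}\label{lem:priors}
There are two priors on the submodel of Theorem \ref{thm:lower}, supported on laws of the form \eqref{eq:family}, with the following properties. Under the first, $g=0$. Under the second, $\mu$ equals a fixed number $\mu'\le-c_2\Rlow$, where $c_2>0$ is a constant. The total variation distance between the two mixture laws of the data tends to zero.
\end{lemma}

\begin{proof}
It suffices to treat each term of $\Rlow$ separately and then use the largest. Steps 1--4 do this with $f$ latent, and Step 5 makes $f$ a function of $x$. The last coordinate of $x$ is reserved for Step 5. Let $\lambda'=\lceil\lambda\rceil$, and let $c_3>0$ be a small constant.

Each $g$ below is of one of two kinds. It is either a function of at most two variables with uniformly bounded derivatives of each order, or a univariate $(\beta,C)$-smooth function. The functions in \eqref{eq:family} inherit this property. They satisfy Assumption \ref{as:class} for large $C_0$, once the remaining layers are filled with smooth maps equal to the identity on $[-1,1]$.

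\medskip\noindent\textbf{Step 1: the term $1/\lambda$.}
Let $b$ have $\lambda'$ entries equal to one and all others zero. Put $v=1/(4\sqrt\lambda)$. Let $f_0=\pm1/2$ and $f_1=\pm v$ have independent uniform signs, and set
\[
f=f_0+f_1,\qquad u=b(4v^2f_0-f_1),\qquad g=c_3\sin(2\pi f)=-c_3\sin(2\pi f_1).
\]
Then $f$ and $u$ are centered and uncorrelated. Also $\E\|B^+u\|^2\lesssim1/\lambda$, $\|\E uu^\top\|\lesssim1$ and $\sum_{i,j}|\E u_iu_j|\lesssim\lambda$.

Since $x=(1+4v^2)bf_0$, we have $\E[g\mid x]=0$. By \eqref{eq:gap}, the data have the same law as under $g=0$. Yet $\E g^2\asymp1/\lambda$.

\medskip\noindent\textbf{Step 2: reduction to coin flips.}
Let $q$ be the largest power of two with $q\lambda'\le p/2$. Form $\lambda'$ groups of $q$ coordinates. At least $p/4$ coordinates remain besides the reserved one. Call them spare, and let them be independent uniform signs with zero loading.

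Let $\mathsf h_1,\dots,\mathsf h_q\in\{-1,1\}^q$ be the columns of a Hadamard matrix. Fix signs $\theta_{j,i}$ for $j\le\lambda'$ and $i\le q$. Let $f$ have a symmetric law on $[-1/2,1/2]$ with $\E f^2\ge1/8$. Given $f$, draw independently for each group $j$ a uniform index $I_j\le q$ and a coin $\kappa_j\in\{-1,1\}$ of mean $f$. The covariates and loadings of group $j$ are
\[
x_{(j)}=\kappa_j\theta_{j,I_j}\mathsf h_{I_j},\qquad b_{(j)}=\frac1q\sum_{i\le q}\theta_{j,i}\mathsf h_i .
\]
Then $\|b_{(j)}\|=1$, $\E[x_{(j)}\mid f]=b_{(j)}f$ and $\E[x_{(j)}x_{(j)}^\top\mid f]=I$. Hence $\|b\|^2=\lambda'$, and $u=x-bf$ is bounded with $\E[u\mid f]=0$ and $\E uu^\top\preceq I$. Its off-diagonal covariances have absolute sum at most $\sum_j\|b_{(j)}\|_1^2\le p$. All required moment conditions therefore hold.

Give the signs $\theta$ the uniform prior. Say that a unit collides in group $j$ if another unit has the same index there. The number of collisions of one unit is binomial with mean at most $n\lambda'/q\le16\sigma^{-2}$. Set
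\[
N=\lceil100/\bar\sigma^2\rceil .
\]
By Chernoff's bound, the probability that some unit has more than $N$ collisions is at most $n2^{-N}\to0$.

Given the indices, a sign $\theta_{j,i}$ used by only one unit makes that observed sign uniform and independent of everything else. So only the coins at collisions matter. Consider the \emph{coin experiment}, which reveals for each unit $(T,y)$, the spare coordinates, and a vector $\kappa$ of $N$ conditionally independent coins of mean $f$. From it we can generate the original data: draw the indices and $\theta$, use the revealed coins at collisions, and use fresh signs elsewhere. This rule does not depend on $g$, and it fails with probability $o(1)$. It is therefore enough to bound total variation in the coin experiment. Write $p_f(\kappa)=\prod_{i\le N}(1+\kappa_if)/2$.

\medskip\noindent\textbf{Step 3: the term $(\bar\sigma^2/\log n)^\beta$.}
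Let $f$ have mass $1/4$ at each of $\pm1/2$. Let its remaining mass have density proportional to $e^{-Nf^2}$ on $[-1/2,1/2]$. Let $\nu$ be the least multiple of $2\pi$ above $4\sqrt{N\log n}$, and take
\[
g=c_3\nu^{-\beta}\sin(\nu f).
\]
This function is $(\beta,C)$-smooth and vanishes at $\pm1/2$. The density of $f$ is $\gtrsim\sqrt N$ on $|f|\le N^{-1/2}$, and $\nu\ge4\sqrt N$. So $\E g^2\gtrsim(N\log n)^{-\beta}$.

By \eqref{eq:gap}, the total variation distance from $g=0$ for one unit is at most a constant times
\begin{equation}\label{eq:tv}
\sqrt N\sum_\kappa\Big|\int_{-1/2}^{1/2}e^{\mathrm i\nu f-Nf^2}p_f(\kappa)\,df\Big| .
\end{equation}
For complex $\zeta$ with $|{\rm Re}\,\zeta|\le1/2$,
\[
\sum_\kappa|p_\zeta(\kappa)|=\Big(\frac{|1+\zeta|+|1-\zeta|}2\Big)^N\le e^{N({\rm Im}\,\zeta)^2}.
\]
Move the integral to the other three sides of the rectangle of height $v=\sqrt{\log n/N}$ above $[-1/2,1/2]$. The top side contributes $O(e^{-\nu v+2Nv^2})=O(n^{-2})$ to \eqref{eq:tv}. The vertical sides contribute $O(\sqrt Nv\,e^{-N/4+2Nv^2})=O(n^{-2})$, because $N\ge100\log n$. The distance for $n$ units is therefore $O(1/n)$.

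\medskip\noindent\textbf{Step 4: the terms $t_n$ and $\bar\sigma\sqrt{t_n}$.}
If $p\le\sqrt n$, both terms are $O(1/\lambda)$. So assume $p>\sqrt n$. Choose a spare coordinate $j$ uniformly at random, and take
\[
g=c_3\varphi(f)\sin(\pi u_j/2)=c_3\varphi(f)u_j .
\]
The ATE does not depend on $j$. For fixed $j$, the likelihood ratio of one unit against $g=0$ is $1+c_3(T'+y)u_j\E[\varphi(f)\mid\kappa]$. Under $g=0$, the product of the ratios for two different $j$ has mean one.

Suppose that $\Upsilon:=\E(\E[\varphi(f)\mid\kappa])^2\lesssim t_n$. For small $c_3$, the chi-square divergence of the mixture is then at most
\[
\frac4p(1+2c_3^2\Upsilon)^n\le4p^{-1/2}\to0 .
\]
Taking $f=\pm1/2$ and $\varphi\equiv\sqrt{t_n}$ gives $\E g^2\asymp t_n$.

For the other term, let $f$ be uniform on $\{\pm1/2,\pm v\}$ with $v=(t_n/N)^{1/4}/4$, and take $\varphi(f)=\sin(2\pi f)$. Then
\[
\Upsilon\lesssim v^2\sum_\kappa\frac{(p_v-p_{-v})^2}{p_v+p_{-v}}
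\le2v^2\sum_\kappa(\sqrt{p_v}-\sqrt{p_{-v}})^2
=4v^2\{1-(1-v^2)^{N/2}\}\le2Nv^4\le t_n .
\]
On the other hand, $\E g^2\asymp v^2\asymp\bar\sigma\sqrt{t_n}$.

\medskip\noindent\textbf{Step 5: making $f$ a function of $x$.}
Give the last coordinate zero loading and set $x_p=2X-1$, with $X$ uniform on $[0,1]$. Divide $[0,1]$ into $n^3$ equal cells. Let $\varpi$ permute the cells and rotate each of them cyclically. Define $f$ by applying its quantile function to $\varpi(X)$, and generate the other variables from $f$ as before.

For each $\varpi$, the joint law of the variables other than $x_p$ is unchanged. Now $f$, and hence $u$, is a function of $x$, so the two choices of $\cA$ coincide. Adding one bounded centered coordinate increases $\|\E uu^\top\|$ and $\|\E fu^\top\|_F$ by $O(1)$. It increases $\sum_{i,j}|\E u_iu_j|$ by $O(p)$, and it leaves $B^+u$ unchanged. So the law lies in the required submodel.

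Let the prior choose the permutation and the rotations uniformly and independently. Consider the event that $X_1,\dots,X_n$ occupy distinct cells and that their images do too. Given this event, the pairs $(X_i,\varpi(X_i))$ have the same law as i.i.d.\ uniform points of the square given the corresponding event. Both events have probability $1-O(1/n)$. Up to total variation $O(1/n)$, the new coordinate is thus independent noise under both priors.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
An estimator with error below $|\mu'|/2$ identifies which prior of Lemma \ref{lem:priors} was used. Every test between the two mixtures has error probabilities summing to at least $1-o(1)$. This gives the bound for $\Rlow$.

For the term $n^{-1/2}$, fix one of the designs above. Let $T$ be a fair coin, and let $y(0),y(1)$ be signs independent of everything else. Compare $\E y(1)=0$ with $\E y(1)=c_3/\sqrt n$, keeping $\E y(0)=0$. The Kullback--Leibler divergence of the samples is $O(c_3^2)$, so Pinsker's inequality and the same testing argument apply. Use the larger of the two bounds.
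\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Sufficiency is Theorem \ref{thm:main} with $c=1/(4\beta)$ and $\tau=\lambda/\log n$.

For necessity, suppose that $\tilde\mu$ is efficient and that $\sqrt n\,\Rlow\ge a>0$ along a subsequence. Convergence along every sequence of laws implies uniform convergence over laws with $\veff\ge1$. So the probability of $\{\tilde\mu\le\mu'\}$ tends to $1/2$ under the second mixture of Lemma \ref{lem:priors}. Under the first mixture, its upper limit along the subsequence is at most $\Phi(-c_2a/2)<1/2$, where $\Phi$ is the standard normal distribution function. This contradicts the lemma.

Hence $\sqrt n\,\Rlow\to0$. The second term of $\Rlow$ then forces $\sigma^{-2}\gg\log n$, so $\bar\sigma\sim\sigma$, and the stated necessary conditions follow. In each of (a)--(c), the condition involving $n^{1/(4\beta)}$ is implied by the others. In (a) we also have $\sigma^2\lesssim1/n$, so the expansion for $\hat\mu^{\rm NN}$ gives its efficiency.
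\end{proof}

\end{document}
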